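\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\dq}{\widetilde{d}_{\mathrm{q}}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\wbf}{\mathbf{w}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\gbf}{\mathbf{g}}
\newcommand{\hbf}{\mathbf{h}}
\newcommand{\Kbf}{\mathbf{K}}
\newcommand{\Ibf}{\mathbf{I}}
\newcommand{\Hbf}{\mathbf{H}}
\newcommand{\Gbf}{\mathbf{G}}
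\newcommand{\Ubf}{\mathbf{U}}
\newcommand{\Zbf}{\mathbf{Z}}
\newcommand{\phibf}{\bm{\phi}}
\newcommand{\Phibf}{\bm{\Phi}}
\newcommand{\chibf}{\bm{\chi}}
\newcommand{\thetabf}{\bm{\theta}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}

\title{Quantum Neural Contextual Bandits with a Number of Qubits\\ Nearly Linear in the Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum neural tangent kernel (QNTK) lets a contextual bandit learner use a quantum neural network without training it, but the known guarantee calls for a very large device. For $T$ rounds and $K$ actions, the QNTK-UCB algorithm of Huang, Tan and Jose evaluates $TK$ gradients of a circuit on $\tilde\Omega((TK)^3)$ qubits and has regret $\tO(\dq\sqrt T)$, where $\dq$ is the quantum effective dimension. This paper introduces \emph{Cone-QNTK}, an algorithm that decides online which light cones of the circuit to evaluate.

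For the same circuits, Cone-QNTK needs $O(TK)$ gradient evaluations on only $\tO(\dq)$ qubits, including all the work spent on choosing the cones. It matches the earlier regret bound up to logarithms, and improves it to $\tO((\dq T)^{1/2})$ when the noise is independent across rounds. No minimum eigenvalue assumption is needed. For learners that see contexts only through the circuit, we prove that the qubit count and the latter regret bound are both optimal up to logarithms. We also prove that any single frozen circuit can need $\tilde\Omega(T)$ parameters on instances where polylogarithmically many qubits suffice for Cone-QNTK.
\end{abstract}

\section{Introduction}

In a stochastic contextual bandit, a learner repeatedly observes one context for each of $K$ actions, plays an action, and receives a noisy reward. Its regret is the mean reward lost over $T$ rounds relative to the best actions. The problem is well understood for linear rewards \cite{auer,chu,ay} and for rewards in the Hilbert space of a kernel that can be evaluated exactly \cite{valko}. Neural bandit algorithms \cite{zhou,salgia} replace the kernel by the gradients of a randomly initialized network, and pay for this with a width that is polynomial in the horizon.

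Huang, Tan and Jose \cite{htj} brought this approach to quantum neural networks (QNNs). Their algorithm, QNTK-UCB, runs a linear bandit on the gradient of one frozen random circuit. Their main theorem gives regret $\tO(\dq\sqrt T)$ with $\tilde\Omega((TK)^3)$ qubits, where $\dq$ is the effective dimension of the limiting quantum neural tangent kernel (QNTK). That regret bound is informative only when $\dq$ is below $\sqrt T$. The circuit is therefore far larger than the statistical problem it solves.

A sharper concentration inequality cannot close this gap. We show that a frozen circuit can need nearly $T$ parameters even when $\dq\le2$, because the reward may depend on a feature that few qubits carry. However, the learner does not have to evaluate every parameter on every context. In a shallow circuit each partial derivative can be measured on a small light cone, and a small effective dimension means that most derivatives can be predicted from a few others. The difficulty is to find those few online, for arbitrary contexts, without first computing all of them.

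Our contributions are the following (see also Table~\ref{tab}).
\begin{itemize}
\item We introduce Cone-QNTK, which measures on average $\tO(\dq)$ partial derivatives per context. Its whole quantum workload fits in $5TK$ gradient evaluations on $\tO(\dq)$ qubits. It does not need to know $\dq$.
\item We show that it retains the regret bound of \cite{htj} up to logarithms, without assuming a positive definite kernel matrix. With independent noise its regret is $\tO((\dq T)^{1/2})$.
\item We prove matching lower bounds on the qubits, on the number of distinct parameters that must be examined, and on the regret.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & QNTK-UCB \cite{htj} & Theorem~\ref{thm:main} & Theorem~\ref{thm:lower}\\
\midrule
Qubits, for $O(TK)$ gradient evaluations & $(TK)^3$ & $\dq$ & $\dq$\\
Partial derivatives measured & $(TK)^4$ & $\dq TK$ & $\dq TK$\\
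Distinct parameters ever used & $(TK)^3$ & $T$ & $T$\\
Regret, independent noise & $\dq\sqrt T$ & $(\dq T)^{1/2}$ & $(\dq T)^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Two upper bounds and our worst-case lower bounds. Logarithms are omitted, and the noise level, reward norm and regularization are treated as constants.}
\label{tab}
\end{table}

\textbf{Related Works:} The closest work is \cite{htj}, which builds on the QNTK theory of \cite{abedi,girardi}. The same authors later studied approximations of quantum fidelity kernels in non-contextual bandits \cite{htj2}. There a smaller model costs a misspecification term; for example, $\sqrt T$ random Fourier features give regret $\tO(\sqrt K\,T^{3/4})$. Estimation of the QNTK by averaging over initializations is studied in \cite{mpd}.

Models whose size is the effective dimension are known in two classical settings. Nystr\"om bandit algorithms \cite{cal,zenati} keep that many anchor points, but they assume exact kernel evaluations. Leverage score sampling keeps that many random features or neurons \cite{bach,avron,lee}, but its sampling law depends on the data set or its distribution. Our learner has neither the kernel nor the future contexts, and it is charged for every feature value that it reads.

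Several of our tools come from earlier work. Testing a few entries of a new vector, and reading all of it if the test fails, is the idea of Krishnamurthy and Singh \cite{ks}, who assume incoherence and low rank. Sampling in proportion to squared residuals is due to \cite{drvw}, and was analyzed online, with fully observed vectors, in \cite{blvz}. Our prediction step is leverage score regression \cite{dmm} with the resampling device of \cite{hnp}. Our arm selection rule is the layered scheme of \cite{auer,chu,valko}, which is the source of the square root in the regret. What is new is an online feature construction that reads $\tO(\dq)$ entries per context and loses only logarithms in regret.

\section{Background Setup and Quantum Neural Networks}

\subsection{Problem Setting: Contextual Bandits}

Let $T\ge2$ and $n=TK$. As in \cite{htj}, the contexts $\xbf_{t,a}$, $t\in[T]$, $a\in[K]$, form an arbitrary data set that does not depend on the learner's randomness. Those of round $t$ become available in round $t$. We identify $(t,a)$ with $i=(t-1)K+a$ and write $\xbf^i=\xbf_{t,a}$. The learner plays $a_t$ and observes $r_t=h(\xbf_{t,a_t})+\xi_t$, where $h$ is unknown and takes values in $[0,1]$. The regret is
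\[
R_T=\sum_{t=1}^T\Big(\max_a h(\xbf_{t,a})-h(\xbf_{t,a_t})\Big).
\]
We call the learner's internal randomness its \emph{seed}, and consider two noise models.
\begin{itemize}
\item[(M)] Given the seed and the earlier rewards, $\xi_t$ is centered and $\nu$-sub-Gaussian. This is the model of \cite{htj}.
\item[(I)] $\xi_t=\xi_{t,a_t}$, where each $\xi_{t,a}$ is centered and $\nu$-sub-Gaussian, and the vectors $(\xi_{t,a})_{a\in[K]}$ are independent of each other and of the seed. This special case of (M) covers Gaussian and Bernoulli rewards.
\end{itemize}

\subsection{Quantum Neural Networks}

We use the framework of \cite{girardi,htj}. A QNN of width $m$ applies a circuit $U(\thetabf,\xbf)$ of $L$ layers to $|0^m\rangle$. Each layer contains fixed or data-encoding gates and single-qubit rotations. Each of the $p$ parameters enters one rotation $e^{-\mathrm{i}\theta_qG_q}$ with $\|G_q\|\le1$. The output is
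\[
f(\xbf;\thetabf)=\frac1{N(m)}\sum_{k=1}^m f_k(\xbf;\thetabf),\qquad
f_k=\langle0^m|U^\dagger\mathcal O_kU|0^m\rangle,
\]
where $\mathcal O_k$ acts on qubit $k$ and has eigenvalues $\pm1$, and $N(m)$ is a normalization. In particular, $|\partial_qf_k|\le2$.

Let $\mathcal M_q$ be the set of $k$ such that rotation $q$ lies in the past light cone of $\mathcal O_k$, and let $|\mathcal M|=\max_q|\mathcal M_q|$. Gates outside the past light cone of $\mathcal O_k$ cancel in $f_k$. Hence $\partial_qf=N(m)^{-1}\sum_{k\in\mathcal M_q}\partial_qf_k$ can be measured on the union of the past light cones of these observables. We call this union the \emph{cone circuit} of $q$, and let $\kappa$ bound the number of qubits and of parameters in every cone circuit.

\subsection{Quantum Neural Tangent Kernel and Circuit Access}\label{sec:access}

With $\thetabf$ uniform on $[0,\pi]^p$ and a normalization $N_K(m)$, the analytic QNTK is
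\[
\Kbf^{(m)}(\xbf,\xbf')=N_K(m)^{-1}\,\E\big[\nabla f(\xbf;\thetabf)^\top\nabla f(\xbf';\thetabf)\big].
\]
Assumption 2 of \cite{htj} is that $\Kbf^{(m)}$ converges uniformly to a limiting QNTK $\bar\Kbf$. We use the same symbols for kernels and for their $n\times n$ Gram matrices.

We fix a width $m_0$ and call the corresponding circuit the \emph{template}. The template is a classical description and is never executed as a whole. From now on $\Kbf=\Kbf^{(m_0)}$, and $f,p,L,\kappa$ refer to the template. Draw $\omega=(q,\thetabf)$ uniformly from $[p]\times[0,\pi]^p$, and set $\psi(\xbf;\omega)=\sqrt{p/N_K(m_0)}\;\partial_qf(\xbf;\thetabf)$. Only the angles in the cone circuit of $q$ have to be drawn. Then
\begin{equation}\label{eq:rf}
\E[\psi(\xbf;\omega)\psi(\xbf';\omega)]=\Kbf(\xbf,\xbf'),\qquad
\psi(\xbf;\omega)^2\le B^2:=\frac{4p|\mathcal M|^2}{N_K(m_0)N(m_0)^2}.
\end{equation}

The cubic width bound is derived in \cite[Lemma A.3]{htj} for geometrically local circuits with $p=O(Lm)$, $N(m)=\sqrt m$ and $N_K(m)=\Omega(1)$. For such circuits $\kappa$ and $B$ are polynomial in $L$. Thus:
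\begin{itemize}
\item At constant depth, $\kappa,B=O(1)$, however large $m_0$ is.
\item At logarithmic depth, $\kappa$ and $B$ are polylogarithmic in $m_0$. They are polylogarithmic in $TK$ for the polynomial widths considered in \cite{htj}.
\end{itemize}

A \emph{query} returns one value $\psi(\xbf^i;\omega)$ for an available context. A \emph{run on $m$ qubits} is one gradient evaluation of a circuit made of $\lfloor m/\kappa\rfloor$ disjoint cone circuits, each loaded with its own context. This circuit has depth at most $L$ and at most $m$ qubits and parameters, and a run answers $\lfloor m/\kappa\rfloor$ queries. Qubits can be traded for runs, so we compare qubit counts at the budget of QNTK-UCB, namely $O(TK)$ gradient evaluations. Following \cite{htj}, we treat derivatives as exact; Section~\ref{sec:disc} covers finitely many shots.

\section{Light-Cone QNTK Bandit Algorithm}

\subsection{Algorithm Description}

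The inputs are $T$, $\nu$, a norm bound $S$, a regularization level $\lambda$ and a confidence level $\delta$. Put
\[
b=\max\{1,B^2/\lambda\},\quad \iota=\lceil\log(5bnT/\delta)\rceil,\quad M=\lceil\iota bT\rceil,\quad \eta=\lambda/M^2,\quad J=\lceil\log_2T\rceil .
\]
The learner draws and stores a \emph{pool} of independent samples $\omega_1,\dots,\omega_M$. The pool defines a matrix $\Phibf\in\R^{n\times M}$ with rows $\phibf_i^\top$ and entries
\[
\phi_{ij}=\psi(\xbf^i;\omega_j)/\sqrt M,\qquad\text{so that}\quad |\phi_{ij}|\le B/\sqrt M,\quad\|\phibf_i\|\le B .
\]
Reading an entry costs one query, and entries are stored once read.

The basic operation tests a guess $\ybf$ for row $i$, where $\|\ybf\|\le B$. Given a rate $\mu$, draw independent standard exponential variables $Y_1,\dots,Y_M$ and return
\[
\textsc{Probe}(i,\ybf,\mu)=\{j:\ Y_j<\mu(\phi_{ij}-y_j)^2\}.
\]
To compute this set we read only the entries with $Y_j<\mu(B/\sqrt M+|y_j|)^2$, since no other index can qualify. The expected number of queries is at most
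\begin{equation}\label{eq:probe}
\mu\sum_j(B/\sqrt M+|y_j|)^2\le\mu(B+\|\ybf\|)^2\le4\mu B^2 .
\end{equation}
So we can sample according to the squared error of a guess, at a cost independent of $M$, without computing that error.

Algorithm~\ref{alg:feat} maintains the span $\cV$ of a few fully read rows, called \emph{landmarks}, and a set $\cC$ of fully read columns. Algorithm~\ref{alg:main} plays the bandit on the resulting features. Ties are broken by smallest index.

\begin{algorithm}[ht]
\caption{Feature construction in round $t$}\label{alg:feat}
\begin{algorithmic}[1]
\For{$i=(t-1)K+1,\dots,tK$}
\State Let $k=\dim\cV$. If $k=0$, set $\ybf_i=\mathbf0$ and skip lines 3--5.
\State Let the columns of $\Ubf\in\R^{M\times k}$ be an orthonormal basis of $\cV$. Write $\ubf_j^\top$ for its rows, and set $\pi_j=\|\ubf_j\|^2/k$ and $k'=\lceil12k\log(2k)\rceil$.
\State Draw a multiset $\mathcal J$ of $k'$ independent samples from $\pi$. Redraw it until $\Gbf=\frac1{k'}\sum_{j\in\mathcal J}\ubf_j\ubf_j^\top/\pi_j\succeq\Ibf/2$.
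\State Let $\ybf_i$ be the projection of $\Ubf\Gbf^{-1}\frac1{k'}\sum_{j\in\mathcal J}\ubf_j\phi_{ij}/\pi_j$ onto the ball $\{\|\ybf\|\le B\}$.
\If{$\textsc{Probe}(i,\ybf_i,1/\lambda)\ne\emptyset$}
\State Declare $i$ a landmark. Read $\phibf_i$, set $\hat\phibf_i=\phibf_i$ and $\cV\gets\cV+\operatorname{span}(\phibf_i)$.
\Else
\State Set $\hat\phibf_i=\ybf_i$ and, with fresh randomness, $\cC\gets\cC\cup\textsc{Probe}(i,\ybf_i,\iota/\lambda)$.
\EndIf
\EndFor
\State Set $\cC_t=\cC$, and read all unread $\phi_{ij}$ with $i\le tK$ and $j\in\cC_t$.
\State For $i\le tK$, output $\chibf_i^{(t)}=\big(\hat\phibf_i,\ ((\phi_{ij}-\hat\phi_{ij})\mathbf 1\{j\in\cC_t\})_{j\in[M]}\big)\in\R^{2M}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Cone-QNTK}\label{alg:main}
\begin{algorithmic}[1]
\State Draw the pool. Set $\cV=\{\mathbf0\}$ and $\Psi_1=\dots=\Psi_J=\emptyset$.
\State Put each $j\in[M]$ in $\cC$ independently with probability $1-e^{-\iota/M}$.
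\For{$t=1,\dots,T$}
\State Run Algorithm~\ref{alg:feat} and abbreviate $\chibf=\chibf^{(t)}$. Set $A_1=[K]$.
\For{$l=1,\dots,J$}
\State Set $\Zbf=\eta\Ibf+\sum_{(s,a)\in\Psi_l}\chibf_{s,a}\chibf_{s,a}^\top$ and $\hat\wbf=\Zbf^{-1}\sum_{(s,a)\in\Psi_l}r_s\chibf_{s,a}$.
\State For $a\in[K]$, set $\hat h_a=\chibf_{t,a}^\top\hat\wbf$ and $\sigma_a=\|\chibf_{t,a}\|_{\Zbf^{-1}}$.
\State Set $\beta=14\sqrt\lambda S+\nu\sqrt{2\iota}$ under (I), or $\beta=14\sqrt\lambda S+\nu\sqrt{2\iota+\log\det(\Zbf/\eta)}$ under (M).
\State If some $a\in A_l$ has $\sigma_a>2^{-l}$, play it, add $(t,a)$ to $\Psi_l$, and end the round.
\State Set $A_{l+1}=\{a\in A_l:\hat h_a\ge\max_{a'\in A_l}\hat h_{a'}-2^{1-l}\beta\}$.
\EndFor
\State If no arm has been played, play an arm of $A_{J+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Comparison with Existing Algorithms.}
\begin{itemize}
\item QNTK-UCB reads every entry of its gradient matrix. Cone-QNTK reads $\tO(\dq)$ rows, $\tO(\dq)$ columns and a comparable number of scattered entries. Neither algorithm trains any angle.
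\item The vectors $\hat\phibf_i$ resemble Nystr\"om features, but they are computed from noisy subsamples. Their total squared error is $\tO(\lambda\dq)$. Treating this error as generic misspecification would inflate the confidence radius by a factor $\dq^{1/2}$. The second block of $\chibf^{(t)}_i$ removes that factor.
\end{itemize}

\subsection{Regret Analysis}

\begin{definition}[\cite{htj}]
The \emph{quantum effective dimension} is $\dq=\log\det(\Ibf+\bar\Kbf/\lambda)/\log(1+TK/\lambda)$. We write $d_+=\dq+1$, and do not distinguish the two inside $\tO(\cdot)$.
\end{definition}

\begin{assumption}\label{as:template}
The template satisfies $\max_{i,i'}|\Kbf_{ii'}-\bar\Kbf_{ii'}|\le\lambda/n$.
\end{assumption}

This holds for all large $m_0$. The proof in \cite{htj} requires the finer accuracy $\lambda/(2n^{3/2})$ of the circuit that is actually executed (see Lemma A.2 there and the last step of the proof). Every width admissible in that proof is therefore an admissible template.

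\begin{assumption}\label{as:norm}
The vector $\hbf=(h(\xbf^i))_{i\le n}$ satisfies $\hbf\hbf^\top\preceq S^2\bar\Kbf$.
\end{assumption}

This follows from the conditions $\bar\Kbf\succ0$ and $S^2\ge2\hbf^\top\bar\Kbf^{-1}\hbf$ of \cite{htj}. It also holds whenever $h$ has norm at most $S$ in the Hilbert space of $\bar\Kbf$, even if the Gram matrix is singular.

\paragraph{Main Result}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\lambda\ge\max\{1,S^{-2}\}$, and let Assumptions~\ref{as:template} and~\ref{as:norm} hold. With probability at least $1-\delta$, Cone-QNTK has the following properties, with absolute implied constants.
\begin{enumerate}
\item[(i)] It makes $O(b\iota^2d_+TK)$ queries in total. They can be answered online by at most $5TK$ runs on
\[
m=O(\kappa b\,\iota^2d_+)
\]
qubits. All its features lie in a subspace of dimension $O(\iota^2d_+)$.
\item[(ii)] Its regret satisfies
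\[
R_T=\begin{cases}
O\big(\iota^2\sqrt{d_+T}\,(\nu\sqrt\iota+\sqrt\lambda S)\big)&\text{under (I)},\\[2pt]
O\big(\iota^2\sqrt{d_+T}\,(\nu\sqrt{\iota^3d_+}+\sqrt\lambda S)\big)&\text{under (M)}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.}
Appendix~\ref{app:main} gives the full proof, which has three parts.
\begin{enumerate}
\item \textbf{Approximate Realizability.} The reward is nearly linear in the rows of $\Phibf$, and $\log\det(\Ibf+\Phibf^\top\Phibf/\lambda)=O(\iota d_+)$ (Lemma~\ref{lem:pool}). Neither fact requires the empirical kernel to be close to $\bar\Kbf$ in norm.
\item \textbf{Few Rows and Few Columns.} A landmark either lowers a log-determinant potential by a constant, or was selected with probability at most a multiple of its ridge leverage score. This bounds the number of landmarks and the total error (Lemma~\ref{lem:landmarks}). The columns in $\cC_t$ then cancel most of the error in the one direction that determines the reward (Lemma~\ref{lem:linear}).
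\item \textbf{Confidence Bounds and Total Regret.} The features do not depend on the rewards, and they change only by gaining coordinates. The layered analysis therefore applies, with the final features as a potential (Lemmas~\ref{lem:conf}--\ref{lem:count}).
\end{enumerate}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $\kappa,B=\tO(1)$, as in Section~\ref{sec:access}, and that $\nu,\lambda,S$ are constants. With $\delta=1/T$, Cone-QNTK makes $\tO(\dq TK)$ queries in expectation. Its expected regret is $\tO((\dq T)^{1/2})$ under (I) and $\tO(\dq\sqrt T)$ under (M).
\end{corollary}
\begin{proof}
On the failure event the regret is at most $T$, and there are at most $nM=O(\iota bnT)$ queries.
\end{proof}

\subsection{Discussion and comparison with classical methods}\label{sec:disc}

\paragraph{Qubit and Parameter Efficiency.}
Every executed circuit has $\tO(\dq)$ qubits and parameters. The horizon and the number of arms enter only through $\dq$ and logarithms. The budget of runs is amortized, since a round that adds a landmark or a column uses more runs than others. The pool occupies $\kappa M=\tO(T)$ angles of classical memory, and Theorem~\ref{thm:lower}(b) shows that examining this many parameters is unavoidable in general. Given the pool, the expected classical running time is polynomial in $n$ and $M$.

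\paragraph{Finite Measurement Budgets.}
The proof uses three properties of the columns of $\sqrt M\Phibf$: they are i.i.d., their entries are bounded by $B$, and their second moment matrix satisfies Assumption~\ref{as:template}. For Pauli rotations, the parameter shift rule gives an unbiased estimate of $\psi$ in $[-B,B]$ from two shots. Suppose that each entry is defined as the average of $\lceil2bn\rceil$ independent such estimates. The second moment matrix then changes only on its diagonal, by at most $\lambda/(2n)$. So Theorem~\ref{thm:main} remains true with $O(bTK)$ shots per query, if the template has accuracy $\lambda/(2n)$.

\paragraph{Classical Random Features.}
For the same reason, the query and regret bounds hold for every kernel with bounded random features, such as random Fourier features \cite{rr}. The circuit structure is used only to make a query cheap. We do not claim that the saving is a quantum advantage.

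\section{Lower Bounds}

One family of single-layer circuits gives all our lower bounds. In the architecture $\mathcal A_d$, a context is $\xbf=\zbf/\sqrt d$ with $\zbf\in\{\pm1\}^d$, and the qubits come in blocks of $2d$. For $j\le d$, the $j$th qubit of each block is flipped if $z_j=-1$. The other qubits receive no data. Every qubit $k$ is then rotated by $e^{-\mathrm i\theta_kY}$ and measured in the $Z$ basis. Thus $f_k$ equals $z_j\cos2\theta_k$ or $\cos2\theta_k$. With $N(m)=\sqrt m$ and $N_K(m)=2$, we get
\[
\kappa=1,\qquad B^2=2,\qquad\bar\Kbf(\xbf,\xbf')=\tfrac12(1+\xbf^\top\xbf'),
\]
and $\Kbf^{(m)}=\bar\Kbf$ whenever $2d$ divides $m$.

Call a learner \emph{circuit-based} if it learns about contexts only through queries. It may know the architecture and choose parameters and angles adaptively. Both QNTK-UCB and Cone-QNTK are circuit-based.

\begin{theorem}\label{thm:lower}
Let $K\ge2$ and $\lambda=S=1$. Consider instances on $\mathcal A_d$ that satisfy Assumption~\ref{as:norm} and have independent standard Gaussian noise. All of them have $\dq\le d+1$.
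\begin{enumerate}
\item[(a)] If a circuit-based learner makes at most $dTK/8$ queries in expectation on every instance, then $\E R_T\ge T/(4d)$ on some instance.
\item[(b)] If a circuit-based learner always queries at most $d/2$ distinct parameters, then $\E R_T\ge T/(4\sqrt d)$ on some instance with $\dq\le2$.
\item[(c)] If $d$ is even, $d$ divides $T$ and $T\ge d^3$, then every learner has $\E R_T\ge\sqrt{dT/32}$ on some instance.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $d\le T^{1/5}$, the regret in (a) exceeds even $d\sqrt T$ by a polynomial factor. Hence a learner that meets either bound of Theorem~\ref{thm:main}(ii) with $O(TK)$ runs needs $\Omega(d)$ qubits.

Taking $d=2p$ in (b) shows that a frozen circuit with $p$ parameters can have regret $\Omega(T/\sqrt p)$ although $\dq\le2$. To guarantee regret $\tO(\sqrt T)$ on such instances, uniformly over architectures with $\kappa,B=O(1)$, it needs $p=\tilde\Omega(T)$. On the same instances Cone-QNTK needs $O(\iota^2)$ qubits.

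\section{Conclusion}

With $O(TK)$ gradient evaluations, the number of qubits needed for QNTK contextual bandits is the effective dimension, up to logarithmic and light-cone factors. A frozen circuit can be much larger only because it evaluates every parameter on every context. Three questions remain open: whether the $\tO((\dq T)^{1/2})$ regret extends to noise model (M), whether the budget of runs can be met in every round, and what happens when contexts depend on the learner's earlier actions.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use four standard inequalities.
\begin{enumerate}
\item[(F1)] Let $X_k\in[0,1]$ be adapted, with conditional means that sum to at most a constant $\mu$. Then $\sum_kX_k\le2\mu+\iota$ except with probability $e^{-\iota}$. This follows from $e^x\le1+2x$ on $[0,1]$ and Markov's inequality.
\item[(F2)] (Bernstein.) Consider $M$ i.i.d.\ variables with variance at most $\sigma^2$, each within $c$ of its mean. Their average is within $\sigma\sqrt{2\iota/M}+2c\iota/(3M)$ of the mean, except with probability $2e^{-\iota}$.
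\item[(F3)] (Matrix Chernoff \cite{tropp}.) Let $\Gbf$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $c$, with $\E\Gbf=\Ibf$. Then $\Gbf\succeq\Ibf/2$ except with probability $ke^{-1/(8c)}$.
\item[(F4)] (\cite[Theorem 1]{ay}.) Let $\vbf_s$ be predictable vectors, let $\xi_s$ be conditionally centered and $\nu$-sub-Gaussian, and let $\Zbf=\eta\Ibf+\sum_s\vbf_s\vbf_s^\top$. Then $\|\sum_s\xi_s\vbf_s\|_{\Zbf^{-1}}^2\le\nu^2(2\iota+\log\det(\Zbf/\eta))$ except with probability $e^{-\iota}$.
\end{enumerate}
Note that $J$, $\log n$, $\log b$ and $\log M$ are all $O(\iota)$. Write
\[
\gamma=\log\det(\Ibf+\bar\Kbf/\lambda)\le\iota\dq,\qquad
\hat\gamma=\log\det(\Ibf+\Phibf\Phibf^\top/\lambda)=\log\det(\Ibf+\Phibf^\top\Phibf/\lambda).
\]

\subsection{Realizability}

Part (a) of the next lemma is a truncated form of the random feature argument of \cite{rr}.

\begin{lemma}\label{lem:pool}
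Except with probability $(2n+2)e^{-\iota}$ over the pool, the following hold.
\begin{enumerate}
\item[(a)] Some $\wbf\in\R^M$ has $\|\wbf\|^2\le3S^2$ and $\sum_t\max_a(h(\xbf_{t,a})-\phibf_{t,a}^\top\wbf)^2\le25\lambda S^2$.
\item[(b)] $\hat\gamma\le2\gamma+2+\iota$. In particular, $\hat\gamma=O(\iota d_+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm\Delta=\Kbf-\bar\Kbf$. Assumption~\ref{as:template} gives $\|\bm\Delta\|_{\mathrm F}\le\lambda$ and $\tr\bm\Delta\le\lambda$. The vectors $\vbf_j=(\psi(\xbf^i;\omega_j))_{i\le n}$ are i.i.d., and $\E\vbf_j\vbf_j^\top=\Kbf$ by \eqref{eq:rf}.

(a) Put $\cbf=(\Kbf+\lambda\Ibf)^{-1}\hbf$. From $\hbf\hbf^\top\preceq S^2\bar\Kbf\preceq S^2(\Kbf+\lambda\Ibf)$ we get $(\cbf^\top\hbf)^2\le S^2\cbf^\top\hbf$. Therefore
\[
\E(\vbf_j^\top\cbf)^2+\lambda\|\cbf\|^2=\cbf^\top\hbf\le S^2 .
\]
In particular, $\|\hbf-\Kbf\cbf\|=\lambda\|\cbf\|\le\sqrt\lambda S$.

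Let $W=S\sqrt{M/\iota}$, $W_j=\vbf_j^\top\cbf\,\mathbf1\{|\vbf_j^\top\cbf|\le W\}$ and $w_j=W_j/\sqrt M$. The variables $W_j^2/W^2\in[0,1]$ have total mean at most $\iota$. By (F1), $\|\wbf\|^2\le3\iota W^2/M=3S^2$.

For each $i$, the number $\phibf_i^\top\wbf$ is the average of the variables $W_j\psi(\xbf^i;\omega_j)$. They are bounded by $BW$ and have variance at most $B^2S^2$. Their mean differs from $(\Kbf\cbf)_i$ by at most $B\,\E(\vbf_j^\top\cbf)^2/W\le BS\sqrt{\iota/M}$. By (F2) and a union bound, for all $i$,
\[
|\phibf_i^\top\wbf-(\Kbf\cbf)_i|\le\big(1+\sqrt2+\tfrac43\big)BS\sqrt{\iota/M}\le4S\sqrt{\lambda/T}.
\]
The triangle inequality now gives (a).

(b) Fix $I\subseteq[n]$ with $|I|=k\le M$. Expanding both factors over permutations shows that $\E\det[(\vbf_1)_I,\dots,(\vbf_k)_I]^2=k!\det\Kbf_{II}$. By the Cauchy--Binet formula,
\[
\E\det(\Phibf\Phibf^\top)_{II}=M^{-k}\tbinom Mk\,k!\,\det\Kbf_{II}\le\det\Kbf_{II}.
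\]
For $k>M$ the left side is zero. Summing over $I$ with weights $\lambda^{-|I|}$ gives $\E e^{\hat\gamma}\le\det(\Ibf+\Kbf/\lambda)$. Hence $\hat\gamma\le\log\det(\Ibf+\Kbf/\lambda)+\iota$ except with probability $e^{-\iota}$.

Finally, let $\mathbf P=\bar\Kbf(\bar\Kbf+\lambda\Ibf)^{-1}$, so that $\|\mathbf P\|_{\mathrm F}^2\le\tr\mathbf P\le\gamma$. By concavity of $\log\det$,
\[
\log\det(\Ibf+\Kbf/\lambda)\le\gamma+\lambda^{-1}\tr\big((\Ibf-\mathbf P)\bm\Delta\big)\le\gamma+1+\sqrt\gamma\le2\gamma+2.\qedhere
\]
\end{proof}

\subsection{Landmarks and stored columns}

In this subsection we fix a pool for which Lemma~\ref{lem:pool} holds, so $\Phibf$ and $\wbf$ are deterministic. Let $\rho_i$ be the squared distance from $\phibf_i$ to $\cV$ when row $i$ arrives. Let $\ebf_i=\phibf_i-\hat\phibf_i$, which is zero for landmarks and always has norm at most $2B$.

\begin{lemma}\label{lem:predict}
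We have $\ybf_i\in\cV$. Conditionally on the processing of all earlier rows, $\E\|\phibf_i-\ybf_i\|^2\le2\rho_i$.
\end{lemma}

\begin{proof}
The case $k=0$ is immediate. Otherwise write $\phibf_i=\Ubf\cbf+\zbf$ with $\Ubf^\top\zbf=\mathbf 0$ and $\|\zbf\|^2=\rho_i$. Before projection onto the ball, the prediction is $\Ubf(\cbf+\Gbf^{-1}\gbf)$, where $\gbf=\frac1{k'}\sum_{j\in\mathcal J}\ubf_jz_j/\pi_j$.

Consider one unconditioned draw of $\mathcal J$. Each vector $\ubf_jz_j/\pi_j$ has mean $\Ubf^\top\zbf=\mathbf0$ and second moment at most $k\rho_i$. Hence $\E\|\gbf\|^2\le k\rho_i/k'\le\rho_i/8$. The summands of $\Gbf$ have norm $k/k'$, so by (F3) the draw is accepted with probability at least $1/2$. For the accepted draw we thus have $\E\|\gbf\|^2\le\rho_i/4$ and $\|\Gbf^{-1}\|\le2$.

By Pythagoras, the expected squared error is at most $\rho_i+\rho_i$. Projection onto the ball is a rescaling, so it stays in $\cV$. It does not increase the error, because the ball contains $\phibf_i$.
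\end{proof}

\begin{lemma}\label{lem:landmarks}
Let $\Lambda$ be the number of landmarks. Except with probability $2e^{-\iota}$,
\[
\Lambda\le13\hat\gamma+\iota\qquad\text{and}\qquad\sum_{i=1}^n\|\ebf_i\|^2\le2\lambda(\Lambda+\iota).
\]
\end{lemma}

\begin{proof}
Let $\Hbf=\Ibf+\Phibf^\top\Phibf/\lambda$ and $\tau_i=\phibf_i^\top\Hbf^{-1}\phibf_i/\lambda$. Then $\sum_i\tau_i=\tr(\Ibf-\Hbf^{-1})\le\hat\gamma$. Call row $i$ \emph{heavy} if $\rho_i>3\lambda\tau_i$, and \emph{light} otherwise.

\emph{Heavy landmarks.} Let $\Hbf_\cV$ be the compression of $\Hbf$ to $\cV^\perp$. The potential $\log\det\Hbf_\cV$ starts at $\hat\gamma$ and is always nonnegative, with the empty determinant equal to one. A landmark with $\rho_i=0$ leaves it unchanged. For a landmark with $\rho_i>0$, let $\ubf$ be the unit vector along the projection of $\phibf_i$ onto $\cV^\perp$. The update removes the direction $\ubf$ from $\cV^\perp$. By Cramer's rule, this multiplies the determinant by $\ubf^\top\Hbf_\cV^{-1}\ubf\le1$. Moreover,
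\[
\rho_i\,\ubf^\top\Hbf_\cV^{-1}\ubf=\max_{\zbf\in\cV^\perp}\big(2\zbf^\top\phibf_i-\zbf^\top\Hbf\zbf\big)\le\phibf_i^\top\Hbf^{-1}\phibf_i=\lambda\tau_i .
\]
So a heavy landmark lowers the potential by at least $\log3>1$, and there are at most $\hat\gamma$ of them.

\emph{Light landmarks.} Put $x_i=\|\phibf_i-\ybf_i\|^2/\lambda$. Given the past and $\ybf_i$, row $i$ becomes a landmark with probability $1-e^{-x_i}\le x_i$. By Lemma~\ref{lem:predict}, given the past, a light row becomes a landmark with probability at most $2\rho_i/\lambda\le6\tau_i$. By (F1), there are at most $12\hat\gamma+\iota$ light landmarks.

\emph{Total error.} Define $F_i=1/2$ if $i$ is a landmark, and $F_i=e^{x_i/2}$ otherwise. Given the past and $\ybf_i$, the mean of $F_i$ is
\[
e^{-x_i/2}+\tfrac12(1-e^{-x_i})=1-\tfrac12(1-e^{-x_i/2})^2\le1 .
\]
Hence $\prod_iF_i=2^{-\Lambda}\exp(\sum_i\|\ebf_i\|^2/(2\lambda))$ has mean at most one. It exceeds $e^\iota$ with probability at most $e^{-\iota}$, which proves the second bound.
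\end{proof}

The set $\cC$ has no influence on $\cV$, $\ybf_i$ or $\hat\phibf_i$. We may therefore also condition on the randomness in lines 4 and 6 of Algorithm~\ref{alg:feat}, which fixes every $\ebf_i$. For each $t$, the events $\{j\in\cC_t\}$ are then independent, and
\begin{equation}\label{eq:law}
\mathbb P(j\in\cC_t)=1-e^{-\iota c_j(t)},\qquad c_j(t):=\frac1M+\frac1\lambda\sum_{i\le tK}e_{ij}^2 .
\end{equation}

\begin{lemma}\label{lem:linear}
Except with probability $(T+1)e^{-\iota}$, we have $|\cC_T|\le\iota(3+2\sum_i\|\ebf_i\|^2/\lambda)$, and there are vectors $\wbf_1^*,\dots,\wbf_T^*\in\R^{2M}$ with the following properties. Let $\epsilon_i^{(t)}=h(\xbf^i)-\langle\chibf_i^{(t)},\wbf_t^*\rangle$ and $\zeta_t=\max_a|\epsilon_{t,a}^{(t)}|$. Then
\[
\|\wbf_t^*\|\le4MS\quad\text{and}\quad\sum_{s\le t}\max_a\big(\epsilon_{s,a}^{(t)}\big)^2\le100\lambda S^2\quad\text{for all }t,
\qquad\sum_{t=1}^T\zeta_t^2=O(\iota\lambda S^2).
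\]
\end{lemma}

\begin{proof}
The size bound follows from (F1), because $\E|\cC_T|\le\iota\sum_jc_j(T)=\iota(1+\sum_i\|\ebf_i\|^2/\lambda)$.

Fix $t$. By \eqref{eq:law}, $\cC_t$ is distributed as the union of $\iota$ independent sets, each of which contains every $j$ independently with probability $p_j=1-e^{-c_j(t)}$. For one such set $\mathcal S$, put $w_j'=w_j\mathbf1\{j\in\mathcal S\}/p_j$. The coordinates of $\wbf-\wbf'$ are independent and centered, with variances
\[
w_j^2\,\frac{1-p_j}{p_j}=\frac{w_j^2}{e^{c_j(t)}-1}\le\frac{w_j^2}{c_j(t)} .
\]
Consequently,
\begin{align*}
\E\sum_{i\le tK}\langle\ebf_i,\wbf-\wbf'\rangle^2&\le\lambda\|\wbf\|^2\le3\lambda S^2,\\
\E\sum_{a\le K}\langle\ebf_{t,a},\wbf-\wbf'\rangle^2&\le v_t:=\lambda\sum_jw_j^2\,\frac{c_j(t)-c_j(t-1)}{c_j(t)} .
\end{align*}
Call $\mathcal S$ \emph{good} if the two sums are at most $18\lambda S^2$ and $6v_t$, respectively. By Markov's inequality, $\mathcal S$ is good with probability at least $2/3$. So $\cC_t$ contains a good set except with probability $3^{-\iota}$.

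Suppose this happens for every $t$, and let $\wbf_t^*=(\wbf,\wbf')$ for a good subset of $\cC_t$. Since $p_j\ge1/(2M)$, we have $\|\wbf_t^*\|^2\le3S^2(1+4M^2)\le16M^2S^2$. Since $\wbf'$ is supported on $\cC_t$,
\[
\epsilon_i^{(t)}=\big(h(\xbf^i)-\phibf_i^\top\wbf\big)+\langle\ebf_i,\wbf-\wbf'\rangle .
\]
Lemma~\ref{lem:pool}(a) and $5+\sqrt{18}\le10$ give the second property.

For the third, note that $c_j(0)=1/M$ and $c_j(T)\le1/M+4bn$. The inequality $1-x\le\log(1/x)$ then yields $\sum_tv_t\le3\lambda S^2\log(1+4bnM)$. Finally, $\sum_t\zeta_t^2\le50\lambda S^2+12\sum_tv_t$.
\end{proof}

All the vectors $\chibf_i^{(t)}$ lie in the product of the final $\cV$ and $\R^{\cC_T}$. Let $D$ be the dimension of this space, and put $\Gamma=D\log(1+5bTM^2)$. On the events of Lemmas~\ref{lem:pool}, \ref{lem:landmarks} and \ref{lem:linear},
\begin{equation}\label{eq:sizes}
\Lambda=O(\iota d_+),\qquad D\le\Lambda+|\cC_T|=O(\iota^2d_+),\qquad\Gamma=O(\iota^3d_+).
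\end{equation}
Each feature has squared norm at most $5B^2\le5bM^2\eta$. Hence any $\Zbf=\eta\Ibf+\sum\chibf\chibf^\top$ built from at most $T$ features satisfies
\begin{equation}\label{eq:logdet}
\log\det(\Zbf/\eta)\le\Gamma .
\end{equation}

\subsection{Confidence bounds and instantaneous regret}

Algorithm~\ref{alg:feat} uses neither actions nor rewards. We now condition on the entire seed, and assume that the conclusions of Lemmas~\ref{lem:pool}, \ref{lem:landmarks} and \ref{lem:linear} hold. All features of all rounds are then deterministic.

\begin{lemma}\label{lem:conf}
Except with probability $2nJe^{-\iota}$, in every round $t$, at every level reached and for every arm $a$,
\[
|\hat h_a-h(\xbf_{t,a})|\le\beta\sigma_a+\zeta_t .
\]
\end{lemma}

\begin{proof}
Fix $t,l,a$, and define $\Zbf,\hat h_a,\sigma_a$ from $\Psi_l$ at the start of round $t$, whether or not level $l$ is reached. For $(s,a_s)\in\Psi_l$ let $\alpha_s=\chibf_{t,a}^\top\Zbf^{-1}\chibf_{s,a_s}$, with $\chibf=\chibf^{(t)}$. Then $\sum_s\alpha_s^2\le\sigma_a^2$, and
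\[
\hat h_a-h(\xbf_{t,a})=\sum_s\alpha_s\xi_s+\sum_s\alpha_s\epsilon^{(t)}_{s,a_s}-\eta\,\chibf_{t,a}^\top\Zbf^{-1}\wbf_t^*-\epsilon_{t,a}^{(t)} .
\]
By Lemma~\ref{lem:linear}, the last three terms are at most $10\sqrt\lambda S\sigma_a$, $\sqrt\eta\|\wbf^*_t\|\sigma_a\le4\sqrt\lambda S\sigma_a$ and $\zeta_t$ in absolute value. It remains to bound the first term.

Under (M), apply (F4) to the predictable vectors $\chibf^{(t)}_{s,a_s}\mathbf1\{(s,a_s)\in\Psi_l\}$, $s<t$. By Cauchy--Schwarz, $|\sum_s\alpha_s\xi_s|\le\nu\sigma_a\sqrt{2\iota+\log\det(\Zbf/\eta)}$ except with probability $e^{-\iota}$.

Under (I), we use the argument of \cite{auer}. Let $\mathcal R=(\Psi_1,\dots,\Psi_l)$ at the start of round $t$. Whether a round $s$ stops at a level at most $l$, and if so at which level and arm, is determined by the earlier pairs of $\mathcal R$ and the earlier rewards at levels below $l$. This is because the stopping test at level $l$ uses no reward of that level. By induction on $s$, for each possible value $\varrho$, the event $\{\mathcal R=\varrho\}$ is determined by the variables $\xi_{s,a'}$ with $(s,a')$ in the first $l-1$ sets of $\varrho$. The last set of $\varrho$ involves other rounds, so its noise variables are independent of this event. On the event, the weights $\alpha_s$ and $\sigma_a$ are constants. Hence $|\sum_s\alpha_s\xi_s|\le\nu\sigma_a\sqrt{2\iota}$ except with probability $2e^{-\iota}$.

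A union bound over $t,l,a$ completes the proof.
\end{proof}

Let $\bar\beta=14\sqrt\lambda S+\nu\sqrt{2\iota}$ under (I), and $\bar\beta=14\sqrt\lambda S+\nu\sqrt{2\iota+\Gamma}$ under (M). Then $\bar\beta\ge1$, and by \eqref{eq:logdet} it bounds every radius used by the algorithm.

\begin{lemma}\label{lem:inst}
On the event of Lemma~\ref{lem:conf}, if the set $A_l$ is formed in round $t$, where $1\le l\le J+1$, then each of its arms has regret at most $2^{3-l}\bar\beta+2J\zeta_t$.
\end{lemma}

\begin{proof}
For $l=1$ this holds because $h\in[0,1]$. Suppose the round passes level $l$, and put $\varepsilon=2^{-l}\beta$. Every estimate on $A_l$ then has error at most $\varepsilon+\zeta_t$.

If the best arm of $A_l$ is removed, the arm with the largest estimate beats its estimate by more than $2\varepsilon$. That arm survives, and its mean is within $2\zeta_t$ of the best. So the best available mean drops by at most $2\zeta_t$ per level. Also, every arm of $A_{l+1}$ is within $4\varepsilon+2\zeta_t$ of the best arm of $A_l$. Its regret is therefore at most $2^{2-l}\bar\beta+2l\zeta_t$.
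\end{proof}

\begin{lemma}\label{lem:count}
At the end of round $T$, $|\Psi_l|\le2\cdot4^l\,\Gamma$ for every $l\le J$.
\end{lemma}

\begin{proof}
The width has the variational form
\[
\sigma_a^2=\min_{\bm\alpha}\Big\{\|\bm\alpha\|^2+\eta^{-1}\Big\|\chibf_{t,a}^{(t)}-\sum_{(s,a_s)\in\Psi_l}\alpha_s\chibf_{s,a_s}^{(t)}\Big\|^2\Big\}.
\]
A single coordinate projection maps $\chibf_i^{(T)}$ to $\chibf_i^{(t)}$ for all $i\le tK$. So replacing $\chibf^{(t)}$ by $\chibf^{(T)}$ cannot decrease the width.

Now build $\Zbf$ from the final features, adding the pairs of $\Psi_l$ in order. Each pair has width above $2^{-l}$, and so multiplies $\det\Zbf$ by at least $1+4^{-l}$. By \eqref{eq:logdet}, $|\Psi_l|\log(1+4^{-l})\le\Gamma$. The claim follows from $\log(1+x)\ge x/2$ on $[0,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By \eqref{eq:probe}, the conditional probabilities of the reads made by all calls to \textsc{Probe} sum to at most $4(1+\iota)bn$. By (F1), these calls make $O(\iota bn)$ queries except with probability $e^{-\iota}$. Together with the lemmas above, the total failure probability is at most
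\[
(2n+T+6+2nJ)e^{-\iota}\le5nTe^{-\iota}\le\delta .
\]

(i) The predictions use $O(n\Lambda\iota)$ queries, since redrawing $\mathcal J$ needs none. The landmarks use at most $\Lambda M$ queries, and the stored columns at most $n|\cC_T|$. By \eqref{eq:sizes}, the total is at most a deterministic number $Q=O(b\iota^2d_+n)$.

The queries fall into at most $4n$ batches, each fully specified before it is answered. Each row has one batch for line 5 of Algorithm~\ref{alg:feat}, one for line 6, and one for line 7 or 9. Each round has one more for line 12. With $m=\kappa\lceil Q/n\rceil$ qubits, the number of runs is at most $4n+Q/\lceil Q/n\rceil\le5n$. The dimension bound is part of \eqref{eq:sizes}.

(ii) Lemma~\ref{lem:count} gives $2^{-l}|\Psi_l|\le\sqrt{2\Gamma|\Psi_l|}$. Also $\sum_l|\Psi_l|\le T\le2^J$. By Lemma~\ref{lem:inst}, Cauchy--Schwarz and Lemma~\ref{lem:linear},
\begin{align*}
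R_T&\le8\bar\beta\sum_{l=1}^J2^{-l}|\Psi_l|+2^{2-J}\bar\beta T+2J\sum_{t=1}^T\zeta_t\\
&\le8\bar\beta\sqrt{2\Gamma JT}+4\bar\beta+O\big(J\sqrt{\iota\lambda T}\,S\big).
\end{align*}
By \eqref{eq:sizes}, the right side is $O(\bar\beta\iota^2\sqrt{d_+T})$. Substituting the two values of $\bar\beta$ gives the two bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
The Gram matrix $\bar\Kbf$ has trace $n$, so $\dq\le\operatorname{rank}\bar\Kbf\le d+1$. For $\gbf\in\R^d$ with nonnegative entries and $\|\gbf\|^2\le1/d$, define
\[
h_\gbf(\xbf)=\sum_jg_j(1+z_j)/2\in[0,1].
\]
The kernel $\bar\Kbf$ has feature map $(1/\sqrt2,\zbf/\sqrt{2d})$. In these coordinates $h_\gbf$ has weight vector $(\|\gbf\|_1/\sqrt2,\sqrt{d/2}\,\gbf)$, whose squared norm is at most $d\|\gbf\|^2\le1$. So Assumption~\ref{as:norm} holds with $S=1$.

Let $\xbf^{[0]}$ have all signs equal to $-1$, and let $\xbf^{[j]}$ differ from it only in sign $j$. Then $h_\gbf(\xbf^{[0]})=0$ and $h_\gbf(\xbf^{[j]})=g_j$. A query reveals at most one sign of one context, and the index of that sign is fixed by the queried parameter. In each part we draw an instance at random before play and bound the average regret.

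(a) Take $g_j=1/d$ for all $j$. Independently in each round, draw $(a^*,j^*)$ uniformly from $[K]\times[d]$. Give arm $a^*$ the context $\xbf^{[j^*]}$, and give the other arms $\xbf^{[0]}$.

Condition on the seed and on the contexts and rewards before round $t$. As long as it sees only negative signs in round $t$, the learner inspects a fixed list of $u\le Kd$ distinct positions of that round, and then plays a fixed arm. It therefore plays $a^*$ with probability at most $u/(Kd)+1/K$. Its expected number of queries in the round is at least $\sum_{k=0}^{u-1}(1-k/(Kd))\ge u/2$.

Summing over rounds, the expected number of correct plays is at most $2(dTK/8)/(Kd)+T/K\le3T/4$. Every other play costs $1/d$.

(b) Draw one $j^*$ uniformly from $[d]$, and let $g_j=\mathbf1\{j=j^*\}/\sqrt d$. In each round, an independent uniform arm gets $\xbf^{[j^*]}$ and the others get $\xbf^{[0]}$. Only two contexts occur, so $\dq\le2$.

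Consider a modified interaction with the same seed, good arms and rewards, in which every query is answered as if the context were $\xbf^{[0]}$. In it, the learner misses the good arm in at least $T/2$ rounds on average. The modified interaction is independent of $j^*$ and inspects at most $d/2$ sign indices. Conditionally on it, $j^*$ avoids those indices with probability at least $1/2$, and in that case the true interaction coincides with it. So the true interaction has at least $T/4$ misses on average, and each costs $1/\sqrt d$.

(c) Split the horizon into $d/2$ phases of length $2T/d$, and put $\varepsilon=\sqrt{d/(2T)}$. In phase $k$, arm 1 has context $\xbf^{[2k-1]}$ and the other arms have $\xbf^{[2k]}$. An independent fair coin sets $(g_{2k-1},g_{2k})$ to $(\varepsilon,0)$ or $(0,\varepsilon)$. Then $\|\gbf\|^2=d^2/(4T)\le1/d$.

Fix all coins except that of phase $k$. The laws of the history under its two values have Kullback--Leibler divergence at most $(2T/d)\varepsilon^2/2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So in each round of the phase the learner plays a worse arm with probability at least $1/4$. Hence $\E R_T\ge T\varepsilon/4=\sqrt{dT/32}$.
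\end{proof}

\end{document}
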